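# Stable frequency-weighted model order reduction and controller reduction are NP-hard to approximate, even for SISO systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency-weighted model order reduction method is expected to be fast, to return a stable model, and to come close to the smallest weighted error that the requested order allows. We show that, for general weights, these three demands are incompatible unless P = NP. No polynomial-time algorithm can then guarantee a stable model whose weighted $\mathcal H_2$ error (or $\mathcal H_\infty$ error) is within a constant factor of the best stable error of order $r$, or even within a factor exponential in the orders of the system and the weight. This holds for single-input single-output (SISO) systems with one stable minimum-phase weight, even if the returned model may have $r+r^{1-\delta}$ states, for any fixed $\delta>0$. In particular, no efficient choice of interpolation points gives pseudo-optimal reduction such a guarantee. The same construction yields a theorem on controller reduction. For a SISO plant of order $n$ and fixed $0<\delta<1/2$, it is NP-hard to tell whether a controller of order at most $n^\delta$ stabilizes the plant or every stabilizing controller has order above $n^{1-\delta}$. These are worst-case results for rational data written in binary, and the hard instances are very ill-conditioned.

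*Keywords:* controller reduction, frequency-weighted, model reduction, NP-hardness, pseudo-optimal.

## 1. Introduction

Model order reduction replaces a system that has many states by a reduced-order model (ROM) that has few. In frequency-weighted model order reduction (FWMOR), the error is filtered by weights before its norm is taken, so that some frequencies count more than others. A stable system should have a stable ROM. The natural benchmark for a method is therefore the smallest weighted error among stable ROMs of the requested order.

Much of the interest in FWMOR comes from controller reduction. A SISO plant of order $n$ can always be stabilized with $n-1$ controller states, but far fewer often suffice. The usual approach designs a high-order controller and reduces it with weights taken from the closed loop (Enns, 1984; Anderson & Liu, 1989). The resulting stability tests are only sufficient. When they fail, a small stabilizing controller may still exist.

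Frequency-weighted balanced truncation (Enns, 1984) preserves stability when one weight is used. Its error bounds (Kim et al., 1995) depend on the weights and do not compare the ROM with the best one. Frequency-weighted Hankel-norm approximation (Latham & Anderson, 1985) is optimal for a different criterion.

For the $\mathcal H_2$-norm, Halevi (1992) derived first-order optimality conditions, and Anić et al. (2013) and Breiten et al. (2015) developed interpolatory iterations. Zulfiqar et al. (2019) introduced the pseudo-optimal weighted interpolation algorithms I-POWI and O-POWI. These need no iteration, always give a stable ROM, and satisfy some of the optimality conditions exactly. Their accuracy depends on the interpolation data, and Zulfiqar et al. proposed the selection of these data by optimization as future work.

Several related problems are known to be hard. Blondel & Tsitsiklis (1997) proved NP-hardness of multivariable static output feedback with bounded gains; see also their survey (2000). The closest result to ours is that of Ghane & Hassibi (2027), who proved that exact unweighted SISO $\mathcal H_\infty$ reduction is NP-hard. Their instances have an exponentially small error gap at the exact order, and their lower bound does not use stability. They leave approximation within a fixed factor open.

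In this paper we show that, with a weight, stability preservation rules out approximation guarantees even for SISO systems. Unless P = NP, no polynomial-time method achieves a factor that is constant, or even exponential in the orders of the data, using $r+r^{1-\delta}$ states. We also show that the least order of a stabilizing SISO controller is NP-hard to approximate within $n^{1-\delta}$, for every fixed $\delta>0$. The exponent is optimal, since order $n-1$ is always attainable. We know of no earlier result of either kind.

We borrow from Ghane & Hassibi the use of alternating sign conditions to force an approximate polynomial identity. The link between stabilization and stable interpolation is classical (Antoulas, 1985; Antoulas & Anderson, 1989). What is new is that closed-loop stability alone imposes the sign conditions, and that they force the controller to behave like a lossless passive network. Passivity then prevents additional states from helping.

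## 2. Preliminaries

All systems are real, rational, proper, continuous-time and SISO. A nonzero polynomial is *Hurwitz* if all its zeros have negative real part. For a stable system $G$ and a stable weight $V$, of orders $n_g$ and $n_v$, let

$$e_r=\inf\{\|(G-G_r)V\| : G_r\text{ stable of order at most } r\}.$$

The norm is either the $\mathcal H_2$-norm or the $\mathcal H_\infty$-norm. A controller $K=y/x$ *stabilizes* a strictly proper plant $P=b/a$, both in lowest terms, if $ax+by$ is Hurwitz.

Algorithms read and write rational coefficients, and *size* means binary length. The ROMs and controllers in our lower bounds may have arbitrary real coefficients.

### 2.1 I-POWI (Zulfiqar et al., 2019)

Let $G$ be strictly proper. I-POWI takes distinct points $s_1,\dots,s_r$ in the open right half-plane, closed under conjugation. It returns a ROM with poles $-s_1,\dots,-s_r$ whose output matrix minimizes the weighted $\mathcal H_2$ error. In the SISO case, this is the best strictly proper ROM with denominator $\prod_k(s+s_k)$. It is obtained by solving linear equations.

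### 2.2 PARTITION (Karp, 1972)

Given positive integers $h_1,\dots,h_m$, put $S(\xi)=\sum_j\xi_jh_j$ for $\xi\in\{-1,1\}^m$. A *partition* is a sign vector with $S(\xi)=0$. Deciding whether one exists is NP-complete.

Under the exponential time hypothesis (ETH), this cannot be decided in time $2^{o(m)}$ times a polynomial in the size. This follows from the sparsification lemma (Impagliazzo et al., 2001), because the standard reduction from 3-SAT uses linearly many integers.

### 2.3 Polynomial estimates

For a polynomial $f$, let $\|f\|$ be the sum of the moduli of its coefficients, and let $f^\sharp(t)=\overline{f(\bar t)}$. We use four standard facts.

**(F1)** Take $M>\deg f$ equally spaced points on a segment of unit length in the disc $|t|\le B$, where $B\ge2$. By Lagrange interpolation, $\|f\|$ and the maximum of $|f|$ over these points agree up to a factor $(MB)^{O(M)}$.

**(F2)** Let $f$ be real with $\deg f\le M-2$, and let $\kappa\ge0$. If $(-1)^kf(t_k)\le\kappa$ at equally spaced real points $t_0,\dots,t_{M-1}$, then $|f(t_k)|\le2^M\kappa$ for all $k$. This follows from $\sum_k\binom{M-1}{k}(-1)^kf(t_k)=0$.

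**(F3)** If $q$ is Hurwitz, then $\operatorname{Re}(q\,\overline{q'})\ge0$ on the imaginary axis. This is seen by expanding $q'/q$ in partial fractions.

**(F4)** If $\varphi$ is analytic with $\operatorname{Im}\varphi\ge0$ in the upper half-plane, then every Pick matrix $\big[(\varphi(z_k)-\overline{\varphi(z_l)})/(z_k-\bar z_l)\big]$ formed from points of that half-plane is positive semidefinite (Garnett, 2007, Chapter I).

The first lemma makes the root-locus departure rule quantitative.

**Lemma 1:** Let $\Omega=\prod_k(s^2+\omega_k^2)$ with distinct $\omega_k>0$. Let $f_0$ be Hurwitz, and let $f_1,f_2$ have degree less than $\deg(\Omega f_0)$. Suppose that all coefficients are rational, of total size $L$, and that $\operatorname{Re}\big(f_1/(\Omega'f_0)\big)>0$ at every zero of $\Omega$. Then $\Omega f_0+\varepsilon f_1+\varepsilon^2f_2$ is Hurwitz for $0<\varepsilon\le2^{-p(L)}$, where $p$ is an absolute polynomial.

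**Proof:** The leading coefficient does not depend on $\varepsilon$. Each zero of $\Omega$ moves by $-\varepsilon f_1/(\Omega'f_0)+o(\varepsilon)$, and the remaining zeros stay near those of $f_0$. So the polynomial is Hurwitz for all sufficiently small $\varepsilon>0$.

After normalizing it to be monic, its Hurwitz determinants are therefore positive for small $\varepsilon>0$. They are polynomials in $\varepsilon$ of size polynomial in $L$. By Cauchy's root bound, none of them vanishes in an interval $(0,2^{-p(L)}]$. ∎

The second lemma shows that narrow peaks on the boundary have little effect in the interior.

**Lemma 2:** Let $Q,Q_1$ be polynomials of degree at most $\nu$, where $\nu\ge1$ and $Q$ has no zero with $\operatorname{Im}t\ge0$. Suppose that

$$|Q_1(t)|^2\le|Q(t)|^2+\kappa\|Q\|^2(1+t^2)^\nu\qquad(t\in\mathbb R).$$

Then $Q_1/Q=\theta e^f$ in the upper half-plane, where $\theta$ and $f$ are analytic, $|\theta|\le1$, and

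$$|f(z)|\le6\nu\kappa^{1/(4\nu)}\Big(|z|+\frac{1+|z|^2}{\operatorname{Im}z}\Big).$$

**Proof:** Write $Q=c\prod_{k=1}^\nu(\alpha_kt+\beta_k)$ with $|\alpha_k|^2+|\beta_k|^2=1$, allowing $\alpha_k=0$. Then $\|Q\|^2\le2^\nu|c|^2$.

Put $t=\tan\vartheta$. The quotient $|\alpha_kt+\beta_k|^2/(1+t^2)$ is a positive semidefinite quadratic form of trace one in $(\sin\vartheta,\cos\vartheta)$. It is therefore at least $\frac12\cos^2(\vartheta-\vartheta_k)$ for some $\vartheta_k$. Using $\log(1+x)\le4\nu x^{1/(4\nu)}$, we find that $v=\log^+|Q_1/Q|$ satisfies

$$v\le2\sqrt2\,\nu\kappa^{1/(4\nu)}\prod_k|\cos(\vartheta-\vartheta_k)|^{-1/(2\nu)}.$$

The mean of $|\cos\vartheta|^{-1/2}$ is at most 2. By Hölder's inequality, the mean of $v$ over $\vartheta$ is at most $6\nu\kappa^{1/(4\nu)}$. Hence

$$f(z)=\frac1{\pi i}\int_{\mathbb R}\Big(z+\frac{1+z^2}{t-z}\Big)\frac{v(t)\,dt}{1+t^2}$$

obeys the stated bound. Its real part is the Poisson integral of $v$.

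Finally, $\log|Q_1|$ is at most its Poisson integral, and $\log|Q|$ equals its Poisson integral. Thus $|e^{-f}Q_1/Q|\le1$. ∎

## 3. Main Work

We prove the following two theorems.

**Theorem 1:** Fix $\delta\in(0,1)$, a polynomial $p$ with positive integer coefficients, and either the $\mathcal H_2$- or the $\mathcal H_\infty$-norm. Consider algorithms that receive a stable strictly proper SISO system $G$, a stable biproper minimum-phase weight $V$, and $r\ge2$, and return a stable ROM $\tilde G$ with

$$\|(G-\tilde G)V\|\le2^{p(n_g+n_v)}\,e_r.\tag{3.1}$$

(i) Unless P = NP, no such algorithm runs in polynomial time and always returns order at most $r+r^{1-\delta}$.

(ii) Under ETH, no such algorithm runs in polynomial time and always returns order at most $r+r/(\log_2r)^{1+\delta}$.

**Theorem 2:** Fix $\delta\in(0,1/2)$. For a strictly proper SISO plant of order $n$ with rational coefficients, it is NP-hard to distinguish the following cases:

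(i) Some stable controller of order at most $n^\delta$ stabilizes the plant.

(ii) Every stabilizing controller, stable or not, has order greater than $n^{1-\delta}$.

This remains true if a stabilizing controller of order at most $n-1$ is supplied with the plant.

This section builds the hard instances, and Section 4 completes the proofs. Fix a PARTITION instance and an integer $N\ge2m$, and put

$$H=\sum_jh_j,\quad M=2N+4,\quad J=(m+2)M,\quad n=4J,\quad\nu=n+N.$$

We use six small parameters $\Delta,\sigma,\tau,\varepsilon,\eta,\mu$. They are negative powers of 4, chosen in this order. The factor hidden in $O_i(\cdot)$ may depend only on the data listed below.

| Symbol | Allowed dependence |
|---|---|
| $O_0$ | $h_1,\dots,h_m$ and $N$ |
| $O_1$ | also $\Delta$ |
| $O_2$ | also $\sigma$ |
| $O_3$ | also $\tau$ |
| $O_4$ | also $\varepsilon$ and $\eta$ |

No factor depends on a sign vector or on a candidate controller or ROM. For polynomials, these symbols refer to $\|\cdot\|$.

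We take $\eta\le\varepsilon^2$, and choose the parameters so that all quantities of the forms

$$O_0(\Delta^{1/2}),\quad O_1(\sigma^{1/2}),\quad O_2(\tau^{1/(4\nu)}),\quad O_3(\varepsilon),\quad O_4(\mu^{1/2})\tag{3.2}$$

occurring below are less than $1/100$. This includes comparisons such as $O_3(\varepsilon)\le\tau$, since $1/\tau=O_3(1)$. Section 4 checks that polynomially many bits suffice.

### 3.1 Frequency tests

We encode a sign vector by small shifts of $m$ nearby resonances. Put $t_j=1+j\Delta$, $w_j=t_j+\sigma\xi_jh_j$, and

$$\varphi_\xi(t)=\sum_{j=1}^m\Big(\frac1{w_j-t}-\frac1{w_j+t}\Big).$$

Let $\varphi_0$ be the same function with $w_j=t_j$.

Far from the resonances, the leading change depends only on $S(\xi)$. For $2\le|t|\le3$, Taylor's formula gives

$$\varphi_\xi(t)-\varphi_0(t)=\sigma S(\xi)\chi(t)+O_0(\sigma\Delta),\qquad\chi(t)=-4t^{-3}(1-t^{-2})^{-2}.\tag{3.3}$$

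Near $t_j$, the leading change depends only on $\xi_j$. Let $\gamma_j$ be the value of $\varphi_0(t)-1/(t_j-t)$ at $t=t_j$. For complex $u$ with $|u|\le H+2$,

$$\sigma\big(\varphi_\xi(t_j+\sigma u)-\gamma_j\big)=\frac1{\xi_jh_j-u}+O_1(\sigma^2).\tag{3.4}$$

For real polynomials $x(s),y(s)$, define

$$X(t)=(x-y)(-it),\qquad Y(t)=i\,y(-it),\qquad\varphi=Y/X.$$

Then $x(-it)=X-iY$, and the right half of the $s$-plane corresponds to $\operatorname{Im}t>0$. We also use the local polynomials

$$X_j(u)=X(t_j+\sigma u),\qquad Y_j(u)=\sigma\,(Y-\gamma_jX)(t_j+\sigma u).$$

A *test* consists of a rational frequency $\omega>0$ and a form

$$T=\operatorname{Re}(U_2\overline{U_1}),\qquad U_1=Y(\omega)-\lambda X(\omega),\qquad U_2=\alpha X(\omega)+\beta Y(\omega),\tag{3.5}$$

where $\lambda\in\mathbb Q$ and $\alpha,\beta\in\mathbb Q+i\mathbb Q$. The pair $(x,y)$ *passes* if $T>0$. For rational $c$ and $\rho$, every rational multiple of $\rho^2|X|^2-|Y-cX|^2$ is a test, with $\lambda=c-\rho$.

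We use $m+2$ families of tests. In each family, $k=0,\dots,M-1$ indexes equally spaced points of the stated interval.

**(A) Losslessness.** For $\omega\in[4,5]$,
$$T=(-1)^k\operatorname{Re}(iX\bar Y)+\tau|Y|^2.$$

**(B) Balance.** For $\omega\in[2,3]$,
$$T=\sigma^2\Delta|X|^2-|Y-\varphi_0X|^2.$$

**(C$_j$) Choice of the $j$th sign.** For $\omega=t_j+\sigma u$ with $u\in[H+1,H+2]$,
$$T=(-1)^k\Big[\big(\rho+(-1)^k\sigma^{3/2}\big)^2|X_j|^2-|Y_j-\ell X_j|^2\Big],$$
where $\ell=-u/(u^2-h_j^2)$ and $\rho=h_j/(u^2-h_j^2)$.

These are $J$ tests at distinct frequencies in $(1,5]$.

**Lemma 3:** Let $\xi$ be a partition. Define $x,y$ by

$$x-y=\prod_j(s^2+w_j^2),\qquad\frac y{x-y}=Z(s):=\sum_j\frac{2s}{s^2+w_j^2}.$$

Then $x$ is Hurwitz of degree $2m$, $\deg y<2m$, and $(x,y)$ passes every test.

**Proof:** Away from its poles, $Z$ has nonnegative real part in the closed right half-plane, so $x=(1+Z)(x-y)$ does not vanish there. At the poles of $Z$ we have $x=y\ne0$. Thus $x$ is Hurwitz.

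Here $\varphi=\varphi_\xi$, which is real and finite at every test frequency. It is nonzero on $[4,5]$, so the tests (A) are passed. The tests (B) are passed by (3.3), since $S(\xi)=0$. Finally, $1/(\pm h_j-u)=\ell\mp\rho$. Hence (3.4) gives $|Y_j/X_j-\ell|=\rho+O_1(\sigma^2)$, and the tests (C$_j$) are passed. ∎

### 3.2 The plant

We now build a plant whose closed-loop stability enforces the tests. Let $\Omega(s)=\prod(s^2+\omega^2)$, the product being over the test frequencies.

Choose polynomials $a_1,b_1,a_2,b_2$ of degree less than $2J$ such that $f_1=a_1x+b_1y$ and $f_2=a_2x+b_2y$ satisfy

$$f_1=-(\lambda+i)\,\Omega'\,U_1,\qquad f_2=-(\lambda+i)\,(\Omega')^2\,U_2\qquad\text{at }s=-i\omega,\tag{3.6}$$

for every test and all $x,y$. The right-hand sides are linear forms in $x(-i\omega)$ and $y(-i\omega)$. So (3.6) prescribes the values of the four polynomials at $-i\omega$. We prescribe the conjugate values at $i\omega$, and Lagrange interpolation gives real rational coefficients.

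Set

$$a=\Omega^2+\varepsilon\Omega a_1+\eta a_2,\qquad b=\varepsilon\Omega b_1+\eta b_2+j_0\eta^2.\tag{3.7}$$

Here $j_0\in\{0,\dots,n\}$ is chosen to make $a$ and $b$ coprime. This is possible because each zero of $a$ excludes at most one value.

**Theorem 3:** With $\varepsilon$ and $\eta$ also small enough for Lemma 1, the plant $P=b/a$ has the following properties.

(i) It is strictly proper of order $n$, and $a(6ik)\ne0$ for all integers $|k|<n$.

(ii) If a partition exists, the stable controller $y/x$ of Lemma 3 stabilizes $P$.

(iii) If no partition exists, then

$$\|q-ax-by\|>\eta^2\|q\|\tag{3.8}$$

for all real $x,y$ of degree at most $N$ and every real Hurwitz $q$ of degree at most $n+N$. In particular, no controller of order at most $N$ stabilizes $P$.

**Proof:** (i) We have $\deg b<\deg a=4J$, $a=\Omega^2+O_3(\varepsilon)$, and $|\Omega(6ik)|\ge1$.

(ii) The closed-loop polynomial is

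$$ax+by=\Omega(\Omega x+\varepsilon f_1)+\eta f_2+j_0\eta^2y.\tag{3.9}$$

At a test frequency, $\varphi$ is real, and $\varphi\ne\lambda$ because $T>0$. By (3.6),

$$\frac{\Omega'x}{f_1}=\frac{1-i\varphi}{-(\lambda+i)(\varphi-\lambda)}=\frac i{\varphi-\lambda}+\frac1{1-i\lambda},$$

which has positive real part. Lemma 1 shows that $\Omega x+\varepsilon f_1$ is Hurwitz. At the same points,

$$\frac{f_2}{\Omega'(\Omega x+\varepsilon f_1)}=\frac{U_2}{\varepsilon U_1}$$

has positive real part, because the test is passed. A second application of Lemma 1 shows that (3.9) is Hurwitz. Both applications use only size bounds, so $\varepsilon$ and $\eta$ can be chosen without knowing the partition.

(iii) Suppose that (3.8) fails. We construct a partition. The pair $(x,y)$ is nonzero, so we may scale $x,y,q$ to have $\|X\|+\|Y\|=1$. Then $\|q\|=O_3(1)$ and

$$q=\Omega^2x+\varepsilon\Omega f_1+\eta f_2+O_3(\eta^2).\tag{3.10}$$

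*Step 1: every test is almost passed.* At $s=-i\omega$, we have $q=\eta f_2+O_3(\eta^2)$ and $q'=\varepsilon\Omega'f_1+O_3(\eta)$. By (F3) and (3.6),

$$\varepsilon\eta(1+\lambda^2)|\Omega'|^4\,T\ge-O_3(\eta^2).$$

Since $1/|\Omega'|=O_2(1)$ at these points, every test satisfies

$$T\ge-O_3(\eta/\varepsilon)\ge-\tau.$$

*Step 2: the behaviour far from the resonances.* The real polynomial $R=\frac i2(XY^\sharp-X^\sharp Y)$ has degree at most $2N$ and equals $\operatorname{Re}(iX\bar Y)$ on the real line. The tests (A), with (F2) and (F1), give

$$\|R\|=O_0(\tau).\tag{3.11}$$

The tests (B) give $Y-\varphi_0X=O_0(\sigma\Delta^{1/2})$ at $M$ points of $[2,3]$. By (F1), $\|Y\|\le O_0(\|X\|)+\frac12$. Hence $1/\|X\|=O_0(1)$.

Let $d(t)=\prod_j(t_j^2-t^2)$. The polynomial $d\,(Y-\varphi_0X)$ has degree at most $2N$, so (F1) also bounds its norm by $O_0(\sigma\Delta^{1/2})$.

Consider the segments $I_+=e^{i\pi/6}[2,3]$ and $I_-=i[2,3]$, on which $|d|\ge1$. Choose $\zeta_\pm\in I_\pm$ to maximize $|X|$. Then

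$$1/|X(\zeta_\pm)|=O_0(1),\qquad\varphi(\zeta_\pm)-\varphi_0(\zeta_\pm)=O_0(\sigma\Delta^{1/2}).\tag{3.12}$$

On $I_\pm$ we have $-4t^{-3}=\pm4i/|t|^3$ and $\operatorname{Re}(1-t^{-2})^{-2}\ge\frac12$. Therefore

$$\pm\operatorname{Im}\chi(\zeta_\pm)\ge1/20.\tag{3.13}$$

*Step 3: reading off the signs.* Fix $j$. Since $\|X\|\le(3/\sigma)^N\|X_j\|$, we have $1/\|X_j\|=O_2(1)$. Put

$$F_\pm=(u\mp h_j)Y_j+X_j,\qquad L_j=\tfrac12(F_+F_-^\sharp+F_+^\sharp F_-).$$

The polynomial $L_j$ is real and has degree at most $2N+2=M-2$. At the test points,

$$L_j=(u^2-h_j^2)\big(|Y_j-\ell X_j|^2-\rho^2|X_j|^2\big).$$

The tests (C$_j$) give $(-1)^kL_j(u_k)\le O_0(\sigma^{3/2}\|X_j\|^2+\tau)$. By (F2), (F1) and the choice of $\tau$,

$$\|L_j\|=O_0(\sigma^{3/2})\|X_j\|^2.$$

By (3.11),

$$X_jF_\pm^\sharp-X_j^\sharp F_\pm=(u\mp h_j)(X_jY_j^\sharp-X_j^\sharp Y_j)=O_0(\tau).$$

Thus $X_jL_j=X_j^\sharp F_+F_-+O_1(\tau)$, and

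$$\|X_j^\sharp F_+F_-\|=O_0(\sigma^{3/2})\|X_j\|^3.\tag{3.14}$$

The polynomial $X_j^2X_j^\sharp$ has modulus $|X_j|^3$ on the real line. By (F1), there is therefore a point $u\in i[1,2]$ at which

$$\|X_j\|^3=O_0\big(|X_j(u)^2X_j^\sharp(u)|\big).$$

Evaluating (3.14) at this point and dividing gives

$$\Big(\frac{Y_j(u)}{X_j(u)}-\frac1{h_j-u}\Big)\Big(\frac{Y_j(u)}{X_j(u)}-\frac1{-h_j-u}\Big)=O_0(\sigma^{3/2}).$$

The two subtracted values differ in modulus by at least $2/(H^2+4)$, in the sense that their difference has at least this modulus. So one factor is $O_0(\sigma^{3/2})$. Let $\xi_j$ be the corresponding sign, and put $z_j=t_j+\sigma u$.

This defines a sign vector $\xi$. By (3.4),

$$1/|X(z_j)|=O_2(1),\qquad\varphi(z_j)-\varphi_\xi(z_j)=O_1(\sigma^{1/2}).\tag{3.15}$$

Since $x$ and $y$ are real, (3.15) also holds at $z_{-j}=-\bar z_j$.

*Step 4: stability gives passivity.* Put

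$$Q(t)=q(-it),\qquad Q_1(t)=\Omega(-it)^2(X+iY).$$

The polynomial $Q$ has no zero with $\operatorname{Im}t\ge0$, and (3.10) gives

$$Q=\Omega(-it)^2(X-iY)+O_3(\varepsilon).\tag{3.16}$$

On the real line, $|X\mp iY|^2=|X|^2+|Y|^2\pm2R$. Since $\|\Omega\|=O_0(1)$, it follows from (3.11) that $|Q_1|^2-|Q|^2$ is a polynomial of degree at most $2\nu$ and norm $O_0(\tau)$. Evaluating (3.16) on $[6,7]$, where $|\Omega(-it)|\ge1$, gives $1/\|Q\|=O_0(1)$. Hence Lemma 2 applies with $\kappa=O_0(\tau)$. Let $\theta$ be the function it provides.

Let $z$ be one of the points $\zeta_\pm$, $z_{\pm j}$. Then $|z|\le3$, $\operatorname{Im}z\ge\sigma$, and $|\Omega(-iz)|\ge\sigma^{2J}$. The functions $\varphi_0$ and $\varphi_\xi$ have positive imaginary part at $z$. So (3.12) and (3.15) give $\varphi(z)=O_2(1)$ and $|1-i\varphi(z)|\ge\frac12$. The reciprocal of the main term of (3.16) at $z$ is therefore $O_2(1)$, and

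$$\theta(z)=\frac{1+i\varphi(z)}{1-i\varphi(z)}+O_2(\tau^{1/(4\nu)}).$$

In particular, $1/|1+\theta(z)|=O_2(1)$, so $\theta\not\equiv-1$. The function $\hat\varphi=i(1-\theta)/(1+\theta)$ is thus analytic with nonnegative imaginary part in the upper half-plane. At all the selected points, $|\hat\varphi-\varphi|\le\sigma^2$.

*Step 5: the signs form a partition.* Suppose that $S(\xi)\ne0$. Take $z_0=\zeta_+$ if $S(\xi)>0$, and $z_0=\zeta_-$ otherwise. Put $E=\hat\varphi-\varphi_\xi$. By (3.3), (3.12) and (3.15),

$$E(z_0)=-\sigma S(\xi)\chi(z_0)+O_0(\sigma\Delta^{1/2}),\qquad E(z_k)=O_1(\sigma^{1/2})\quad(k\ne0).\tag{3.17}$$

Set $w_{-j}=-w_j$, so that $\varphi_\xi=\sum_{j\ne0}1/(w_j-t)$. Choose $v_{-m},\dots,v_m$ with $v_0=1$ and

$$\sum_{k=-m}^m\frac{v_k}{w_j-z_k}=0\qquad(j=\pm1,\dots,\pm m).$$

The matrix $[\sigma/(w_j-z_k)]_{j,k\ne0}$ has diagonal entries of modulus at least $1/(H+2)$ and off-diagonal entries $O_1(\sigma)$. So this system has a solution, and $v_k=O_1(\sigma)$ for $k\ne0$.

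The Pick form of $\varphi_\xi$ at $v$ equals $\sum_j|\sum_kv_k/(w_j-z_k)|^2=0$. Subtracting it from the Pick form of $\hat\varphi$ and using (F4), we obtain

$$0\le\sum_{k,l}v_k\bar v_l\,\frac{E(z_k)-\overline{E(z_l)}}{z_k-\bar z_l}=\frac{\operatorname{Im}E(z_0)}{\operatorname{Im}z_0}+O_1(\sigma^{3/2}).$$

For the last estimate, the denominators have modulus at least 1 if $k=0$ or $l=0$, and at least $2\sigma$ otherwise.

Now $|S(\xi)|\ge1$, so (3.13) and (3.17) give

$$1/20\le O_0(\Delta^{1/2})+O_1(\sigma^{1/2}).$$

This contradicts (3.2). Hence $\xi$ is a partition, which proves (iii). ∎

**Remark 1:** Informally, the tests (C$_j$) force the controller to contain the resonances of some $\varphi_\xi$. Passivity allows it to add only a function with nonnegative imaginary part. To repair a nonzero $S(\xi)$, it would have to add a multiple of $\chi$, whose imaginary part takes both signs. This is why $N$ can be much larger than $m$.

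### 3.3 The system and the weight

We next turn the plant into an FWMOR instance. Let

$$\Pi(s)=\prod_{|k|<n}(s-6ik),$$

and call its $2n-1$ zeros the *nodes*. Since $a$ and $b$ are coprime, there are unique polynomials $c,e$ of degree less than $n$ with

$$bc-ae=\Pi.\tag{3.18}$$

Define

$$G_0(s)=\frac{g(s)}{(s+1)^{2n-1}},\qquad V(s)=\frac{\Pi(s+1)}{\Pi(s+\mu)},\tag{3.19}$$

where $g$ has degree at most $2n-2$ and is chosen so that $G_0=c/a$ at the nodes. The weight is stable, biproper and minimum-phase.

**Theorem 4:** There is a positive integer $C=O_4(1)$ with the following property. Let $\Lambda\ge1$, take $\mu\le(C^2\Lambda)^{-2}$, and put $G=G_0/C$. Then, in both the $\mathcal H_2$- and the $\mathcal H_\infty$-norm:

(i) If a partition exists, some stable strictly proper ROM of order at most $n+2m$ has weighted error at most 1.

(ii) If no partition exists, every stable ROM of order less than $n+N$ has weighted error greater than $\Lambda$.

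**Proof:** (i) Take $x,y$ from Lemma 3, and put $q=ax+by$ and $f=cx+ey$. By Theorem 3, $f/q$ is stable and strictly proper, of order at most $n+2m$. By (3.18), $qc-fa=\Pi y$. Thus $f/q=G_0$ at the nodes, and

$$F_0=\Big(G_0-\frac fq\Big)\frac{\Pi(s+1)}{\Pi(s)}$$

is stable and strictly proper. It does not depend on $\mu$, so both its norms are $O_4(1)$.

On the imaginary axis, $|\Pi(s)|\le|\Pi(s+\mu)|$, and hence $|(G_0-f/q)V|\le|F_0|$. It suffices to take $C$ above the bounds on the norms of $F_0$ and to use the ROM $f/(Cq)$.

(ii) Let $\tilde G$ be stable of order less than $n+N$, and suppose that $\mathcal E=\|(G_0-\tilde G)V\|$ is finite. Let $s_0$ be a node. For either norm, the standard point-evaluation bound gives

$$|((G_0-\tilde G)V)(s_0+\mu)|\le\mathcal E/\sqrt{2\mu}.$$

Comparing factors in (3.19) shows that $|V(s_0+\mu)|\ge1/(2\mu)$.

Write $\tilde G(s+\mu)=f/q$, where $q$ is Hurwitz and $\deg f\le\deg q<n+N$. At every node,

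$$|f/q-c/a|\le\kappa,\qquad\kappa=\sqrt{2\mu}\,\mathcal E+O_4(\mu).$$

Divide by $\Pi$ with remainder:

$$qc-fa=\Pi y+g_1,\qquad fb-qe=\Pi x+g_2.$$

The quotients $x,y$ have degree at most $N$. At the nodes, (3.18) gives $g_1=-aq\,(f/q-c/a)$ and $g_2=bq\,(f/q-c/a)$. By Lagrange interpolation, both remainders have norm $O_4(\kappa)\|q\|$.

Equation (3.18) also yields

$$\Pi\,(q-ax-by)=bg_1+ag_2.$$

Since $|\Pi|\ge1$ on $[1,2]$, (F1) gives $\|q-ax-by\|=O_4(\kappa)\|q\|$. Theorem 3(iii) now implies

$$1\le C'(\sqrt\mu\,\mathcal E+\mu)$$

for some $C'=O_4(1)$ with $C'\ge1$. Take $C>2C'$. Then $C'\mu\le\frac12$, and $\mathcal E>1/(C\sqrt\mu)\ge C\Lambda$. Dividing by $C$ proves the claim. ∎

The construction is summarized below.

**Algorithm 1: Construction of the hard instances**

***Input:*** integers $h_1,\dots,h_m$; an order bound $N\ge2m$; an integer factor $\Lambda\ge1$.

***Output:*** a plant $P$; an FWMOR instance $(G,V,r)$.

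(i) Choose $\Delta,\sigma,\tau$ and form the tests (A), (B) and (C$_j$).

(ii) Compute $a_1,b_1,a_2,b_2$ from (3.6).

(iii) Choose $\varepsilon,\eta,j_0$ and form $P=b/a$ from (3.7).

(iv) Solve (3.18), choose $C$ and $\mu$, and form $G=G_0/C$ and $V$ from (3.19).

(v) Set $r=n+2m$.

### 3.4 Choice of the Interpolation Data

For strictly proper $G$ and biproper $V$, every ROM with finite weighted $\mathcal H_2$ error is strictly proper. Among these, ROMs with simple poles are dense. So the infimum of the I-POWI error over all choices of $r$ points equals $e_r$. Good interpolation points exist, but they are hard to find.

**Corollary 1:** Fix $\delta$ and $p$ as in Theorem 1. Unless P = NP, no polynomial-time rule selects at most $r+r^{1-\delta}$ interpolation points, with rational real and imaginary parts, for which I-POWI always satisfies (3.1) in the $\mathcal H_2$-norm.

**Proof:** The I-POWI model is stable and can be computed from such points in polynomial time. The rule would therefore contradict Theorem 1(i). ∎

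For SISO systems, input and output weights are interchangeable, so the same holds for O-POWI.

## 4. Computational Cost

We first check that Algorithm 1 runs in time polynomial in $N$, $\log\Lambda$ and the size of the PARTITION instance.

All degrees and matrix dimensions in Section 3 are $O(mN)$. Apart from the norms of $F_0$, each hidden factor comes from (F1), (F2), Lemma 2, Taylor's formula, interpolation, or sums and products of these estimates. Its logarithm is therefore bounded by an absolute polynomial in $N$ and the size of the data on which it is allowed to depend.

The same holds for the norms of $F_0$. A companion realization of $F_0$ has polynomial size, uniformly in the partition. Its two Gramians solve nonsingular rational linear systems, so they also have polynomial size. They determine the $\mathcal H_2$-norm. They also bound the $\mathcal H_\infty$-norm, which is at most twice the sum of the Hankel singular values (Glover, 1984).

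Consequently, each parameter can be taken as 4 to the power of minus a fixed polynomial in $N$ and the preceding sizes. The root $\tau^{1/(4\nu)}$ in (3.2) only multiplies the required number of bits by $4\nu$. Lemma 1 gives bounds of the same kind, and $\Lambda$ adds $O(\log\Lambda)$ bits to $\mu$. There are only six parameters, so the final size is polynomial. The remaining steps are rational linear algebra and greatest common divisors.

**Proof of Theorem 1:** We have $n=8(m+2)(N+2)\le48mN$ and $r=n+2m\le49mN$. Take $\Lambda=2^{p(4n)}$, which is at least the factor in (3.1).

(i) Let $N=(100m)^{\lceil1/\delta\rceil}$. Then

$$r^{1-\delta}\le49mN^{1-\delta}\le0.49N,$$

so $r+r^{1-\delta}<n+N$. Run the supposed algorithm on $(G,V,r)$. By Theorem 4, its error is at most $\Lambda$ if a partition exists, and greater than $\Lambda$ otherwise.

The error can be compared with $\Lambda$ in polynomial time, by a Lyapunov equation for $\mathcal H_2$ and by a univariate nonnegativity test for $\mathcal H_\infty$. This decides PARTITION in polynomial time.

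(ii) Let $\log_2N=\lceil(100m)^{1/(1+\delta)}\rceil$. For large $m$ we have $N\ge4m$ and $r/(\log_2r)^{1+\delta}\le0.49N$. The returned order is again less than $n+N$. The same argument decides PARTITION in time $2^{o(m)}$ times a polynomial in its size, contrary to ETH. ∎

**Proof of Theorem 2:** Take $N=(100m)^{\lceil1/\delta\rceil}$. Then $2m\le n^\delta$ and $n^{1-\delta}\le N$, so Theorem 3 gives the two cases. A stabilizing controller of order at most $n-1$ is found in polynomial time by solving $ax+by=(s+1)^{2n-1}$. Supplying it therefore makes no difference. ∎

The construction also determines the complexity of the stable partial realization problem studied by Byrnes & Lindquist (1982).

**Corollary 2:** Given finitely many rational numbers and an integer $r$, it is NP-hard to decide whether they are the first Markov parameters of a stable strictly proper SISO system of order at most $r$.

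**Proof:** Solve $bc-ae=1$ with $\deg c,\deg e<n$. Take the first $2n-1$ Markov parameters of $c/a$, and $r=n+2m$. A strictly proper $f/q$ matches them exactly when $\deg(qc-fa)\le\deg q-n$.

If a partition exists, take $q=ax+by$ and $f=cx+ey$, with $x,y$ from Lemma 3. Then $qc-fa=y$, so $f/q$ is a stable solution.

Conversely, given a stable solution of order at most $r$, put $y=qc-fa$ and $x=fb-qe$. Then $ax+by=q$ and $\deg x,\deg y\le2m$. By Theorem 3(iii), a partition exists. ∎

## 5. Illustrative Example

The full instances are too large to display, but the passage from controllers to ROMs can be checked by hand. Take $a=(s-1)^2$ and $b=1$, and use the nodes $0,\pm i$, so that $\Pi=s^3+s$. Equation (3.18) gives $c=4s-2$ and $e=-s-2$. The prescribed values are $-2$ at $0$ and $-2\mp i$ at $\pm i$.

A constant controller $k$ gives the closed-loop polynomial $s^2-2s+1+k$, which is never Hurwitz. Accordingly, no stable strictly proper model of order two takes the prescribed values, although the unstable model $c/a$ does.

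The first-order controller $(12s-4)/(s+5)$ gives the closed-loop polynomial $(s+1)^3$. It corresponds to the stable interpolant

$$\frac{cx+ey}{ax+by}=\frac{-8s^2-2s-2}{(s+1)^3}.$$

In the hard instances too, $c/a$ meets all the interpolation conditions at order $n$. The obstruction is the demand for stability.

## 6. Conclusion

Unless P = NP, no polynomial-time FWMOR method both preserves stability and stays within a constant factor of the best stable order-$r$ error, or within a factor exponential in the orders of the data. This is so for SISO systems with one weight, and with $r^{1-\delta}$ additional states. Under the same assumption, no polynomial-time controller reduction method can guarantee order $n^{1-\delta}$ whenever order $n^\delta$ suffices.

The proofs use weights with a very large dynamic range and loops with very small stability margins. They do not exclude guarantees for well-conditioned data, or for ROMs whose order exceeds $r$ by a constant factor. They also do not settle the unweighted approximation question of Ghane & Hassibi.
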